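\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\LJ}{\textbf{LJ}}
\newcommand{\imp}{\Rightarrow}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}

\title{How Much of \LJ{} Can a Differentiable Logic Keep?\\ Bounds in Every Finite Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentiable logics (DLs) compile specifications into loss functions. \'Slusarz et al.\ compared them with the intuitionistic sequent calculus \LJ{} and asked for DLs that match it more closely. We bound how close the match can be when truth values range over a path-connected subset of $\R^d$, the connectives are continuous, and the values counted as true form a closed set. If comparisons are also continuous, a sound DL cannot even make every formula $e\imp e$ true.

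We then study DLs that obey the propositional rules of \LJ{} without contraction. In every finite dimension, each negation-free law of such a DL is a {\L}ukasiewicz tautology. For laws with negation this holds in dimension one and fails in dimension two. Each such DL also validates an implicational formula of size $O(\log d)$ that \LJ{} does not prove, and this size is optimal up to a constant factor. Finally, if the domain is convex, conjunction and implication cannot both be continuously differentiable.
\end{abstract}

\section{Introduction}

Real-valued logics have found a new use in machine learning. A \emph{differentiable logic} (DL) interprets a specification of a neural network as a penalty, which training then tries to remove~\cite{dl2,krieken,varnai}. The language LDL of \'Slusarz, Komendantskaya, Daggitt, Stewart and Stark~\cite{ldl} gives these logics a common syntax and measures them against Gentzen's calculus \LJ{}. None of the DLs examined there matches \LJ{}. The authors ask for DLs that come closer, expect constructive logics to be useful, and suggest Kripke frames as a source of semantics.

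As an example of the mismatch, let $p$ say that an input is close to a data point, and let $q$ say that the output is close to its label. In \LJ{}, the specification $p\imp q$ is equivalent to $p\imp(p\imp q)$. Suppose that $p$ has loss $1/2$ and $q$ has loss $1$. The {\L}ukasiewicz DL then gives the first specification loss $1/2$ and the second loss $0$, so repeating a premise removes the training signal. The G\"odel and product DLs of~\cite{ldl} have a different fault: they penalise $p\imp p$.

One may suspect that a single real number holds too little information. A compiler could carry a vector for each subformula and produce a scalar only at the end. The vector might hold lower and upper bounds~\cite{lnn}, or one value for each world of a Kripke frame. The obstructions of Menu and Pavelka~\cite{menu} and of Varnai and Dimarogonas~\cite{varnai} concern scalars, and do not apply to such designs. This leaves three problems.

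The first is completeness: \emph{which theorems of \LJ{} can be gained by using more dimensions?}

The second is soundness: \emph{can a DL that obeys the basic rules of \LJ{} avoid accepting formulae that \LJ{} does not prove?}

The third is smoothness: \emph{can additional coordinates remove the corners from the connectives while keeping those rules?}

We address all three for continuous DLs with a path-connected domain in $\R^d$ and a closed set of true values (Section~\ref{sec:sem}). Section~\ref{sec:id} shows that, with continuous comparisons, soundness in the sense of~\cite{ldl} already conflicts with the identity axiom. The remaining results concern \emph{affine} DLs, which obey the propositional rules of \LJ{} without contraction.
\begin{itemize}
\item No affine DL validates a negation-free law that the scalar {\L}ukasiewicz DL lacks (Section~\ref{sec:luk}). With negation, a second dimension does give new laws (Section~\ref{sec:neg}).
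\item An affine DL that rejects all implicational non-theorems of size at most $n$ needs dimension $2^{\Omega(n)}$. Kripke frames achieve $2^n$ (Section~\ref{sec:exp}).
\item No affine DL on a convex domain has both conjunction and implication of class $C^1$ (Section~\ref{sec:smooth}).
\end{itemize}
The lower bounds use quantifier-free formulae, so they hold however quantifiers are interpreted.

\section{Background}

\subsection{Schemata and Kripke Models}

A \emph{schema} is an expression over Boolean variables $p$:
\[
e ::= p\mid\top\mid\bot\mid e\wedge e\mid e\vee e\mid e\imp e .
\]
Implication associates to the right. We write $\neg e$ for $e\imp\bot$ and $e\Leftrightarrow e'$ for $(e\imp e')\wedge(e'\imp e)$. A schema is \emph{negation-free} if it does not contain $\bot$, and \emph{implicational} if it contains only variables and $\imp$. Its size $|e|$ is the number of nodes of its syntax tree.

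We use two standard facts~\cite{cz}. Theorems of \LJ{} hold in every intuitionistic Kripke model. A schema of size $n$ that is not a theorem fails in a Kripke model with at most $2^n$ worlds.

\subsection{Topology}

The \emph{Borsuk--Ulam theorem}~\cite{borsuk} states that every continuous map $G$ from the unit sphere of $\R^{d+1}$ to $\R^d$ satisfies $G(t)=G(-t)$ for some $t$. By radial projection, the same holds on the boundary of $[-1,1]^{d+1}$.

A map on a subset of a Euclidean space is $C^1$ if it extends to a continuously differentiable map on an open set. We write $r^+=\max(r,0)$.

\section{Vector-Valued Semantics of DLs}\label{sec:sem}

\subsection{Continuous and Affine DLs}

\begin{definition}[Continuous DL]
A \emph{continuous DL of dimension $d\ge1$} consists of a path-connected set $V\subseteq\R^d$, a relatively closed set $D\subseteq V$ of \emph{designated} values, constants $\top\in D$ and $\bot\in V\setminus D$, and continuous operations $\wedge,\vee,\imp\colon V^2\to V$. A schema $e$ is \emph{valid} if its value $\sem e$ is designated under every assignment of values to its variables.
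\end{definition}

The condition on $D$ says exactly that $D$ is the zero set of a continuous loss $V\to[0,\infty)$. We assume no compactness and no equations between the operations.

For a finite list of values $\Gamma=(a_1,\dots,a_k)$, let $\Gamma\imp b$ abbreviate $a_1\imp\dots\imp a_k\imp b$, which is $b$ if $k=0$. We write $\Gamma\models b$ if this value is designated. Thus, by definition,
\[
\Gamma,a\models b\quad\text{iff}\quad\Gamma\models a\imp b .
\]
The list consisting of $k$ copies of $a$ is written $a^k$.

\begin{definition}[Affine DL]
A continuous DL is \emph{affine} if the following hold for all values and lists.
\begin{center}
\begin{tabular}{ll}
(Id) & $a\models a$.\\
(Ex) & Whether $\Gamma\models b$ does not depend on the order of $\Gamma$.\\
(W) & If $\Gamma\models b$ then $\Gamma,a\models b$.\\
(Cut) & If $\Gamma\models a$ and $\Gamma',a\models b$ then $\Gamma,\Gamma'\models b$.\\
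($\bot$) & $\bot\models a$.\\
($\wedge$) & $\Gamma\models a\wedge b$ iff $\Gamma\models a$ and $\Gamma\models b$.\\
($\vee$) & $\Gamma,a\vee b\models c$ iff $\Gamma,a\models c$ and $\Gamma,b\models c$.
\end{tabular}
\end{center}
\end{definition}

These rules present \LJ{} without contraction~\cite{ono}. They hold whenever the theorems of that calculus are valid and $D$ is closed under modus ponens.

Write $a\sqsubseteq b$ for $a\models b$, and $a\approx b$ if also $b\sqsubseteq a$. We use the following immediate consequences of the rules without comment. The relation $\sqsubseteq$ is a preorder with meet $\wedge$ and join $\vee$, and its greatest elements are the designated values. Implication is antitone in its first argument and monotone in its second, so all operations respect $\approx$. We have $a,a\imp b\models b$ and $b\sqsubseteq a\imp b$. If $a\in D$ then $a\imp b\approx b$.

Equivalent values need not be equal. For instance, $a\wedge a$ may be a different vector from $a$.

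\subsection{Examples}

In our examples the coordinates are losses, so $0$ means true. Vectors are compared coordinatewise.

\begin{lemma}\label{lem:build}
Let $C\subseteq[0,\infty)^n$ carry a commutative, associative and monotone operation $\otimes$ with unit $0$, and a continuous operation $\imp$ such that
\[
(u\imp v)\le w\quad\text{iff}\quad v\le u\otimes w .
\]
Let $V\subseteq C$ be path-connected, contain $0$, have a greatest element $\beta\ne0$, and be closed under $\max$, $\min$ and $\imp$. Then $D=\{0\}$, $\top=0$, $\bot=\beta$, $\wedge=\max$ and $\vee=\min$ make $V$ an affine DL.
\end{lemma}

\begin{proof}
Applying the equivalence repeatedly, $a_1,\dots,a_k\models b$ iff $b\le a_1\otimes\dots\otimes a_k$. All rules except ($\vee$) follow at once. For ($\vee$), let $g$ be the product of $\Gamma$ and note that $\Gamma,a\models c$ iff $(g\imp c)\le a$.
\end{proof}

\begin{example}[{\L}ukasiewicz DL]
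Take $C=[0,\infty)$, $\otimes=+$, $u\imp v=(v-u)^+$ and $V=[0,1]$. The valid schemata are the \emph{{\L}ukasiewicz tautologies}. As in~\cite{affeldt}, $\wedge$ and $\vee$ are the lattice connectives. The version in~\cite{ldl} has the same implication but uses the strong connectives.
\end{example}

\begin{example}[Kripke DLs]\label{ex:kripke}
Let $P$ be a finite non-empty poset and let $C$ consist of the antitone maps $P\to[0,\infty)$. Take $\otimes=+$, $V=C\cap[0,1]^P$ and
\[
(u\imp v)(x)=\max_{y\ge x}\,(v(y)-u(y))^+ .
\]
This gives an affine DL $L_P$ of dimension $|P|$, with a convex domain and piecewise linear operations. Represent an up-set of $P$ by the indicator function of its complement. On these vectors the operations are exactly Kripke's clauses. Hence a schema that fails in a Kripke model on $P$ is not valid in $L_P$.
\end{example}

\section{Limits on the Properties of DLs}

\subsection{Sound DLs fail the identity axiom}\label{sec:id}

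In~\cite{ldl}, \LJ{} is equipped with an oracle for comparisons of real numbers. A DL is \emph{sound} if formulae interpreted as true are provable, and \emph{complete} if the converse holds. In particular, a sound DL designates no false closed formula, and a complete DL designates every closed formula $e\imp e$.

\begin{theorem}\label{th:id}
Take a continuous DL of dimension $d$ and any continuous interpretation $\R^2\to V$ of $\le$. Among closed quantifier-free formulae with real constants, either some $e\imp e$ is not designated or some false formula is designated.
\end{theorem}

\begin{proof}
For a unit vector $t=(t_0,\dots,t_d)$, define closed formulae
\[
e_d(t)=(0\le t_d),\qquad e_i(t)=(0\le t_i)\wedge\big((t_i\le0)\imp e_{i+1}(t)\big).
\]
Then $e_0(t)$ is true iff the first non-zero coordinate of $t$ is positive. The map $t\mapsto\sem{e_0(t)}$ is continuous, so $\sem{e_0(t)}=\sem{e_0(-t)}$ for some $t$. Replacing $t$ by $-t$ if necessary, $e_0(t)$ is true and $e_0(-t)$ is false. The false formula $e_0(t)\imp e_0(-t)$ has the same value as $e_0(t)\imp e_0(t)$.
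\end{proof}

So no continuous choice of comparisons makes the {\L}ukasiewicz DL, or any affine DL, sound in this sense. From now on we compare the valid schemata of a DL with the theorems of \LJ{}.

\subsection{{\L}ukasiewicz DL is the strongest on negation-free schemata}\label{sec:luk}

In the next three lemmas, fix an affine DL of dimension $d$. The first adapts the classical relation between the breadth and the dimension of a topological lattice~\cite{anderson,dyer,lawson}.

\begin{lemma}[Breadth]\label{lem:breadth}
For any $a_0,\dots,a_d\in V$ there is an $i$ with $\bigwedge_{j\ne i}a_j\sqsubseteq a_i$. Hence every finite non-empty conjunction is equivalent to a conjunction of $d$ of its members, with repetitions allowed.
\end{lemma}

\begin{proof}
Let $\gamma\colon[-1,1]\to V$ be a path from $\bot$ to $\top$, and put $G(t)=\bigwedge_{j=0}^d(a_j\vee\gamma(t_j))$. Some boundary point $t$ of $[-1,1]^{d+1}$ has $G(t)=G(-t)$. We may assume that $t_i=1$ for some $i$. Then
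\[
\textstyle\bigwedge_{j\ne i}a_j\sqsubseteq G(t)=G(-t)\sqsubseteq a_i\vee\bot\sqsubseteq a_i .
\]
For the second claim, delete redundant conjuncts one at a time.
\end{proof}

\begin{lemma}[Uniform bounds]\label{lem:uniform}
For every non-empty compact $K\subseteq V$ there are values $y_m\to y_\infty\in D$ and reals $\varepsilon_m>0$ such that $y_m,u\models v$ whenever $u,v\in K$ and $\|u-v\|\le\varepsilon_m$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:nil}.
\end{proof}

Call $x\in V$ \emph{nilpotent} if $x^N\models\bot$ for some $N$. The least such $N$ is its \emph{order}.

\begin{lemma}[Nilpotent values]\label{lem:nil}\leavevmode
\begin{enumerate}
\item There are nilpotent values $x_m\to x_\infty\in D$ whose orders tend to infinity.
\item If $x$ is nilpotent and $b\notin D$, then $x\imp b\not\sqsubseteq b$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:nil}.
\end{proof}

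\begin{theorem}\label{th:luk}
Every negation-free schema that is valid in an affine DL of any finite dimension is a {\L}ukasiewicz tautology. In dimension one, this holds for all schemata.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:luk}. The proof measures the distance between two values by the number of copies of a nilpotent value needed to derive one from the other. Lemma~\ref{lem:breadth} limits the number of long steps in a bounded chain. This yields an approximate copy of each finite {\L}ukasiewicz chain, in which a counterexample can be evaluated.
\end{proof}

For $n\ge1$, the schema $(p^{n+1}\imp q)\imp(p^n\imp q)$ is a theorem of \LJ{}. Its {\L}ukasiewicz loss is positive at $p=1/(n+1)$, $q=1$, so no affine DL validates it. The fault described in the introduction therefore occurs in every affine DL. In particular, no continuous DL whose designated values are closed under modus ponens validates all theorems of \LJ{}.

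\subsection{With negation, two dimensions give new laws}\label{sec:neg}

The restriction in Theorem~\ref{th:luk} is necessary as soon as $d=2$.

\begin{theorem}\label{th:neg}
There is an affine DL on a parallelogram in $\R^2$, with piecewise linear operations, that validates a theorem of \LJ{} which is not a {\L}ukasiewicz tautology.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:neg}.
\end{proof}

\subsection{Rejecting non-theorems requires exponential dimension}\label{sec:exp}

For $n\ge1$, take variables $s_0,\dots,s_n$ and $p_{i,b}$, where $1\le i\le n$ and $b\in\{0,1\}$. Define
\begin{align*}
A_{i,b}&=\big(p_{i,b}\imp(p_{i,1-b}\imp s_0)\imp s_{i-1}\big)\imp s_i,\\
B_n&=A_{1,0}\imp A_{1,1}\imp\dots\imp A_{n,0}\imp A_{n,1}\imp s_n .
\end{align*}
The schema $B_n$ is implicational and has size $20n+1$. The variables $s_i$ share subgoals, in the manner of Statman~\cite{statman}.

\begin{theorem}\label{th:exp}\leavevmode
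\begin{enumerate}
\item $B_n$ is not a theorem of \LJ{}, but it is valid in every affine DL of dimension $d<2^n$. It fails in an affine DL of dimension $2^{n+1}-1$.
\item Each non-theorem of \LJ{} of size $n$ fails in some affine DL of dimension at most $2^n$.
\item There is a single affine DL of dimension $2^n$ in which all implicational non-theorems of size at most $n$ fail.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:exp}.
\end{proof}

Thus every affine DL of dimension $d$ validates an implicational non-theorem of size at most $20\lfloor\log_2d\rfloor+21$. Some affine DL of that dimension validates none of size at most $\lfloor\log_2d\rfloor$.

\begin{example}[Infinite dimension]
Theorems~\ref{th:luk} and~\ref{th:exp}(1) depend on the bound on dimension. Following Hartman and Mycielski~\cite{hm}, take the right-continuous step functions from $[0,1)$ to the Lindenbaum algebra of \LJ{}. Let the distance between two functions be the measure of the set on which they differ. This space is path-connected and the pointwise operations are Lipschitz. With $D=\{\top\}$, the valid schemata are exactly the theorems of \LJ{}.
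\end{example}

\subsection{Affine DLs on convex domains are not smooth}\label{sec:smooth}

\begin{theorem}\label{th:smooth}
In an affine DL whose domain is a convex subset of $\R^d$, the operations $\wedge$ and $\imp$ are not both $C^1$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:smooth}. The proof finds an input that moves one coordinate of the output vector but leaves its equivalence class unchanged. That input is used to hold the coordinate fixed. After $d$ such steps the whole vector is fixed, while its equivalence class can still change.
\end{proof}

Table~\ref{tab} summarises the results.

\begin{table}[ht]
\centering
\caption{What a continuous DL of dimension $d$ can achieve.}\label{tab}
\begin{tabular}{|p{0.58\textwidth}|l|c|}
\hline
\textbf{Requirement} & \textbf{Least $d$} & \textbf{Theorem}\\\hline\hline
Sound, with continuous comparisons, and designates all $e\imp e$ & none & \ref{th:id}\\\hline
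Affine, with a negation-free law beyond {\L}ukasiewicz logic & none & \ref{th:luk}\\\hline
Affine, with some law beyond {\L}ukasiewicz logic & $2$ & \ref{th:luk}, \ref{th:neg}\\\hline
Affine, and rejects all implicational non-theorems of size $\le n$ & $2^{\Theta(n)}$ & \ref{th:exp}\\\hline
Affine, on a convex domain, with $\wedge$ and $\imp$ of class $C^1$ & none & \ref{th:smooth}\\\hline
\end{tabular}
\end{table}

\section{Conclusions, Related and Future Work}

\paragraph{Conclusions.}
For affine DLs, adding finitely many coordinates does little to close the gap to \LJ{}. It gains no negation-free theorem over {\L}ukasiewicz logic, and on convex domains it does not give smoothness. It does remove short non-theorems, at exponential cost. For implicational schemata, the Kripke semantics suggested in~\cite{ldl} does this optimally, up to a constant in the exponent.

\paragraph{Many-valued logics.}
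G\"odel~\cite{godel} showed that no finite matrix characterises intuitionistic logic. Theorem~\ref{th:exp} is a quantitative analogue for dimension, with Borsuk--Ulam in place of the pigeonhole principle. The closest predecessor of Theorem~\ref{th:luk} is due to Menu and Pavelka~\cite{menu}: a commutative integral residuated lattice on the ordered interval $[0,1]$ with continuous implication is isomorphic to the {\L}ukasiewicz one. Our one-dimensional case is a variant of their result. The extension to all finite dimensions, and its failure for negation, appear to be new.

\paragraph{Topological algebra.}
The idea of Lemma~\ref{lem:breadth} belongs to the theory of topological lattices~\cite{anderson,dyer,lawson}, and Lemma~\ref{lem:uniform} is related to the existence of small semilattices under finite breadth~\cite{small}. Bezhanishvili and Harding~\cite{bh} proved that compact Hausdorff topological Heyting algebras are Stone spaces. This already excludes non-trivial compact connected models that satisfy the Heyting equations. Taylor~\cite{taylor} surveys which equations a space can support. We assume neither compactness nor equations.

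\paragraph{Proof theory of DLs.}
Varnai and Dimarogonas~\cite{varnai} exclude scalar conjunctions that are idempotent, associative and shadow-lifting. Theorem~\ref{th:smooth} needs an implication, but it allows vectors and requires laws only up to mutual entailment. Affeldt et al.~\cite{affeldt} organise scalar DLs by residuated lattices and give them sequent calculi. Capucci et al.~\cite{qll} obtain differentiable additive connectives by making provability itself quantitative. Their semantics is not affine in our sense. Theorem~\ref{th:smooth} shows that on convex domains some departure from the affine rules is needed, even with vector values.

\paragraph{Techniques.}
Example~\ref{ex:kripke} and the algebra in Appendix~\ref{app:neg} are built from enriched presheaves~\cite{lawvere} and convolution~\cite{day}. The coordinate counting in Appendix~\ref{app:smooth} is in the spirit of Abelson's lower bounds for smooth communication~\cite{abelson}.

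\paragraph{Future work.}
We do not know which laws with negation an affine DL can validate. It is also open whether one DL of dimension $2^{O(n)}$ can reject all non-theorems of size $n$, including those with $\vee$ and $\bot$. Finally, our proofs for affine DLs use weakening, and it would be useful to know what remains true without it.

\appendix

\section{Proofs of Lemmas~\ref{lem:uniform} and~\ref{lem:nil}}\label{app:nil}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
Let $Z_n=\{(u,v)\in K^2:\|u-v\|\le1/n\}$. For $\zeta=((u_1,v_1),\dots,(u_d,v_d))\in(K^2)^d$, put
\[
Y(\zeta)=\bigwedge_{i=1}^d(u_i\imp v_i).
\]
For each $(u,v)\in Z_n$, the set $\{\zeta\in Z_n^d:Y(\zeta)\sqsubseteq u\imp v\}$ is closed, because $D$ is closed and the operations are continuous. By Lemma~\ref{lem:breadth}, any finitely many of these sets intersect. Since $Z_n^d$ is compact, some $\zeta_n$ lies in all of them.

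Take a convergent subsequence $\zeta_{n_m}\to\zeta_\infty$ in $(K^2)^d$. Each pair in $\zeta_\infty$ has equal entries, so $Y(\zeta_\infty)\in D$. Put $y_m=Y(\zeta_{n_m})$, $y_\infty=Y(\zeta_\infty)$ and $\varepsilon_m=1/n_m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nil}]
\textbf{Part 1.} Apply Lemma~\ref{lem:uniform} to the image of a path from $\top$ to $\bot$, and call the resulting sequence $x_m\to x_\infty$. For each $m$, uniform continuity gives points $\top=u_0,\dots,u_N=\bot$ on the path with consecutive distances at most $\varepsilon_m$. Then $x_m,u_i\models u_{i+1}$ for all $i$, so $x_m^N\models\bot$ by (Cut).

Suppose that infinitely many $x_m$ had order at most some fixed $M$. By (W) they would satisfy $x_m^M\models\bot$. Since $D$ is closed, $x_\infty^M\models\bot$. As $x_\infty\in D$, (Cut) would give $\bot\in D$.

\textbf{Part 2.} Let $x$ have order $N$. If $x\imp b\sqsubseteq b$, then monotonicity gives $x^N\imp b\sqsubseteq b$. The left side is designated by ($\bot$) and (Cut), so $b\in D$.
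\end{proof}

\section{Proof of Theorem~\ref{th:luk}}\label{app:luk}

\subsection{A Distance between Values}

Fix a nilpotent $x$ of order $N$, and define
\[
\delta(u,v)=\min\{k\ge0:x^k,u\models v\},\qquad\rho(u,v)=\max(\delta(u,v),\delta(v,u)).
\]
Both are integers between $0$ and $N$. By (W), $x^k,u\models v$ iff $k\ge\delta(u,v)$. By (Cut), $\delta$ and $\rho$ satisfy the triangle inequality. Since $\delta(u,v)=0$ iff $u\sqsubseteq v$, it follows that $\delta$ is monotone in its first argument and antitone in its second.

For each connective $\circ\in\{\wedge,\vee,\imp\}$,
\begin{equation}\label{eq:lip}
\rho(u\circ u',v\circ v')\le\rho(u,v)+\rho(u',v').
\end{equation}
To see this, let $k=\rho(u,v)$ and $l=\rho(u',v')$. We have $x^{k+l},u\models v$ and $x^{k+l},u'\models v'$. Rules ($\wedge$) and ($\vee$) then give $x^{k+l},u\circ u'\models v\circ v'$ for these two connectives. For implication, cut together
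\[
x^k,v\models u,\qquad u,u\imp u'\models u',\qquad x^l,u'\models v'.
\]
The reverse directions are symmetric.

Put $z_k=x^k\imp\bot$. Then $z_k\sqsubseteq z_{k+1}$. For $k<N$ we have $z_k\notin D$, so $z_{k+1}\not\sqsubseteq z_k$ by Lemma~\ref{lem:nil}(2). Since $x^l,z_j\models z_k$ iff $z_j\sqsubseteq z_{k+l}$, we obtain
\begin{equation}\label{eq:z}
\delta(z_j,z_k)=j-k\qquad(0\le k\le j\le N).
\end{equation}

\subsection{Bounded Chains Have Few Long Steps}

In a chain $u_0\sqsubseteq\dots\sqsubseteq u_T$, call step $i$ \emph{long} if $\delta(u_{i+1},u_i)\ge2d$. The following bound does not depend on $x$.

\begin{lemma}\label{lem:chain}
If a chain has at least $(d+1)^h$ long steps, then $\delta(u_T,u_0)\ge2d\,(1+\frac1{2d})^h$.
\end{lemma}

\begin{proof}
We use induction on $h$.

\textbf{Base Case.} For $h=0$, note that $\delta(u_T,u_0)\ge\delta(u_{i+1},u_i)$ for every $i$.

\textbf{Inductive Case.} Cut the chain into $d+1$ consecutive blocks, each with at least $(d+1)^{h-1}$ long steps. Let their endpoints be $u_0=v_0\sqsubseteq\dots\sqsubseteq v_{d+1}=u_T$. Put
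\[
\Delta=\min_{0\le i\le d}\delta(v_{i+1},v_i),\qquad\Lambda=\delta(v_{d+1},v_0),\qquad\tau=\Lambda-\Delta+1\ge1 .
\]
The induction hypothesis gives $\Delta\ge2d\,(1+\frac1{2d})^{h-1}$.

Suppose that $d\tau\le\Delta-1$. For $0\le i,j\le d$ we can then define
\[
w_j=x^{(d-j)\tau}\imp v_j,\qquad\Gamma_i=\big(x^{\Delta-1-(d-i)\tau},\,v_{i+1}\big).
\]
Counting copies of $x$,
\[
\Gamma_i\models w_j\quad\text{iff}\quad\delta(v_{i+1},v_j)\le\Delta-1+(i-j)\tau .
\]
For $j>i$ the inequality holds, as its left side is $0$ and its right side is non-negative. For $j<i$ it holds, as its right side is at least $\Lambda$. For $j=i$ it fails. Thus, for every $i$, we have $\Gamma_i\models\bigwedge_{j\ne i}w_j$ but $\Gamma_i\not\models w_i$. This contradicts Lemma~\ref{lem:breadth}.

Hence $d\tau\ge\Delta$. Since $\Delta\ge2d$, this gives $\Lambda\ge\Delta+\Delta/d-1\ge(1+\frac1{2d})\Delta$.
\end{proof}

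\subsection{Transferring Counterexamples}

Let $\nu$ assign elements of $\{0,\dots,R\}$ to the variables. Extend it to schemata by $\nu(\top)=0$, $\nu(\bot)=R$, and the operations $\max(r,s)$, $\min(r,s)$ and $(s-r)^+$ for $\wedge$, $\vee$ and $\imp$. Then $\nu(e)/R$ is the {\L}ukasiewicz loss of $e$ under the assignment $\nu/R$.

\begin{lemma}\label{lem:transfer}
Let $E_R\sqsubseteq\dots\sqsubseteq E_0$ with $E_0\in D$, and suppose that $\rho(E_r\imp E_s,E_{s-r})\le\eta$ whenever $r<s$. Assign $E_{\nu(p)}$ to each variable $p$. If $e$ is negation-free, or if $E_R=\bot$, then
\[
\rho(\sem e,E_{\nu(e)})\le\eta|e|.
\]
If moreover $e$ is valid, then $\delta(\top,E_{\nu(e)})\le\eta|e|$.
\end{lemma}

\begin{proof}
We use induction on $e$.

\textbf{Base Case.} For variables and the permitted constants, the distance is $0$.

\textbf{Inductive Case.} Let $e=e_1\circ e_2$, $r=\nu(e_1)$ and $s=\nu(e_2)$. By~\eqref{eq:lip}, $\rho(\sem e,E_r\circ E_s)\le\eta(|e_1|+|e_2|)$. If $\circ$ is $\imp$ and $r<s$, then $\rho(E_r\circ E_s,E_{\nu(e)})\le\eta$ by assumption. In all other cases $E_r\circ E_s\approx E_{\nu(e)}$. The triangle inequality completes the step.

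For the last claim, a valid $e$ has $\delta(\top,\sem e)=0$.
\end{proof}

\subsection{Negation-Free Schemata}

Let $e$ be negation-free and not a {\L}ukasiewicz tautology. By continuity its loss is positive under some rational assignment. So there are $R\ge1$ and $\nu$ with $\nu(e)\ge1$. Choose integers $m$, $h$ and $T$ with
\[
m=2d|e|+1,\qquad2d\,(1+\tfrac1{2d})^h>mR,\qquad T=R(d+1)^h .
\]
By Lemma~\ref{lem:nil}, we may take $x$ of order $N\ge(T+1)mR$.

Put $c(k,r)=z_{k+r}\imp z_k$. As long as all indices of $z$ are at most $N$, we have:
\begin{itemize}
\item[(a)] $\delta(\top,c(k,r))=r$;
\item[(b)] $c(k,r+1)\sqsubseteq c(k,r)\sqsubseteq c(k+1,r)$;
\item[(c)] $c(k,r)\imp c(k,s)\approx c(k+r,s-r)$ for $r\le s$.
\end{itemize}
Property (a) restates~\eqref{eq:z}. The first half of (b) is antitonicity of implication. The second half follows from $c(k,r),z_{k+r+1},x\models z_k$. For (c), composing implications gives
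\[
c(k+r,s-r),\ c(k,r),\ z_{k+s}\models z_k ,
\]
which is one direction. For the other, (a) gives $x^r\models c(k,r)$, and so
\[
c(k,r)\imp c(k,s),\ z_{k+s},\ x^r\models z_k .
\]
Moving $x^r$ and then $z_{k+s}$ to the right yields the conclusion $z_{k+s}\imp z_{k+r}$, which is $c(k+r,s-r)$.

For each $r\in\{1,\dots,R\}$, consider the chain $u_i=c(imR,mr)$, where $0\le i\le T$. By (a),
\[
\delta(u_T,u_0)\le\delta(\top,u_0)=mr\le mR .
\]
By Lemma~\ref{lem:chain}, each of these $R$ chains has fewer than $(d+1)^h$ long steps. Hence some step $i<T$ is long in none of them.

Put $k=imR$ and $E_r=c(k,mr)$ for $0\le r\le R$. These values decrease, and $E_0\in D$. For $r<s$, properties (b) and (c) give
\[
E_{s-r}=c(k,m(s-r))\ \sqsubseteq\ E_r\imp E_s\ \sqsubseteq\ c(k+mR,m(s-r)).
\]
The two outer values form a step that is not long. So Lemma~\ref{lem:transfer} applies with $\eta=2d$. If $e$ were valid, we would have
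\[
m\le m\,\nu(e)=\delta(\top,E_{\nu(e)})\le2d|e|<m .
\]
Therefore $e$ is not valid.\qed

\subsection{Dimension One}

For $d=1$, Lemma~\ref{lem:breadth} says that $\sqsubseteq$ is total. Let $x$ be nilpotent of order $N$, and take $R=N$ and $E_r=z_{N-r}$. Then $E_0\in D$, $E_N=\bot$ and $\delta(\top,E_r)=r$.

Let $r<s$, $t=s-r$ and $w=E_r\imp E_s$. By~\eqref{eq:z}, $\delta(\top,w)=t$. Totality and the antitonicity of $\delta(\top,\cdot)$ give $E_{\min(t+1,N)}\sqsubseteq w\sqsubseteq E_{t-1}$. Hence $\rho(w,E_t)\le1$.

By Lemma~\ref{lem:transfer}, every valid schema $e$ has $\nu(e)\le|e|$ for all $\nu$. So its {\L}ukasiewicz loss is at most $|e|/N$ under all assignments in $\{0,1/N,\dots,1\}$. The order $N$ can be arbitrarily large and the loss is continuous, so the loss is identically $0$.\qed

\section{Proof of Theorem~\ref{th:neg}}\label{app:neg}

\textbf{The DL.} Let $C=\{(u_0,u_1,u_2):u_0\ge u_1\ge u_2\ge0\}$, with
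\begin{align*}
(u\otimes v)_k&=\min_{i+j=k}(u_i+v_j)\qquad(k=0,1,2),\\
u\imp v&=\Big(\max_j(v_j-u_j)^+,\ \max(v_1-u_0,v_2-u_1)^+,\ (v_2-u_0)^+\Big).
\end{align*}
Both operations preserve $C$. The first is truncated min-plus multiplication of polynomials, so it is commutative, associative and monotone. Its unit on $C$ is $0$. Both $(u\imp v)\le w$ and $v\le u\otimes w$ say that $v_{i+j}\le u_j+w_i$ whenever $i+j\le2$.

Let
\[
V=\{u\in C:u_1\le1,\ u_2=(u_0-3)^+\}.
\]
This set contains $0$, has greatest element $\beta=(4,1,1)$, and is closed under $\max$ and $\min$. Let $u,v\in V$ and $w=u\imp v$. Then $w_1\le v_1\le1$, and
\[
w_2=(v_0-u_0-3)^+=(w_0-3)^+ ,
\]
because $v_1-u_1$ and $v_2-u_2$ are at most $1$. So $V$ is closed under $\imp$.

Dropping the last coordinate is a piecewise linear homeomorphism from $V$ onto the parallelogram $0\le u_1\le1$, $u_1\le u_0\le u_1+3$. Lemma~\ref{lem:build} therefore gives an affine DL of dimension two. Its negation is $\neg u=(4-u_0,\,1-u_1,\,(1-u_0)^+)$.

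\textbf{The schema.} Put
\[
\chi=(q\Leftrightarrow\neg q)\wedge\big(p\Leftrightarrow(p\imp q)\big)\wedge\big(q\Leftrightarrow(p\imp\neg p)\big).
\]
Suppose that $\chi$ has value $0$ in $V$, so that all three equivalences are equalities. The first forces $q=(2,\frac12,0)$. The second gives $p_0=\max(2-p_0,\frac12-p_1,0)$. Hence $p_0=1$, and then $p=(1,0,0)$. Now $\neg p=(3,1,0)$ and $p\imp\neg p=(2,0,0)\ne q$. This contradicts the third equality.

So $\chi$ never has value $0$. By compactness, its first coordinate is always at least some $\varepsilon>0$. In a product of $M$ factors, each term of the minimum uses the first coordinate of at least $M-2$ factors. Choose $M$ with $(M-2)\varepsilon\ge4$. The $M$-th power of $\sem\chi$ is then at least $\beta$, so $\chi^M\imp\bot$ is valid. Hence so is
\[
(\chi^M\imp\bot)\vee\big((r\imp r\imp s)\imp r\imp s\big).
\]
This schema is a theorem of \LJ{}, because its second disjunct is. In the {\L}ukasiewicz DL, take $p=\frac14$, $q=r=\frac12$ and $s=1$. Then $\chi$ has loss $0$ and the disjuncts have losses $1$ and $\frac12$. So the schema is not a {\L}ukasiewicz tautology.\qed

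\section{Proof of Theorem~\ref{th:exp}}\label{app:exp}

\textbf{Part 1, validity.} Fix an assignment in an affine DL of dimension $d<2^n$, and identify schemata with their values. For $\sigma\in\{0,1\}^n$, define two lists and a value:
\[
P_\sigma=(p_{i,\sigma_i})_{i=1}^n,\qquad Q_\sigma=(p_{i,1-\sigma_i}\imp s_0)_{i=1}^n,\qquad a_\sigma=P_\sigma\imp s_0 .
\]
Applying Lemma~\ref{lem:breadth} to any $d+1$ of the $a_\sigma$, we find $\sigma$ with $\bigwedge_{\tau\ne\sigma}a_\tau\sqsubseteq a_\sigma$.

If $\tau\ne\sigma$, then $\tau_i=1-\sigma_i$ for some $i$. So $Q_\sigma,P_\tau\models s_0$ by modus ponens and (W), that is, $Q_\sigma\models a_\tau$. By ($\wedge$) and (Cut), $Q_\sigma\models a_\sigma$. Writing $\Theta_i$ for the list $(p_{i,\sigma_i},\,p_{i,1-\sigma_i}\imp s_0)$, this says that $\Theta_1,\dots,\Theta_n\models s_0$.

We show by induction on $i$ that
\[
A_{1,\sigma_1},\dots,A_{i,\sigma_i},\Theta_{i+1},\dots,\Theta_n\models s_i .
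\]
The case $i=0$ has just been proved. Given the case $i-1$, move $\Theta_i$ to the right. The conclusion becomes the antecedent of $A_{i,\sigma_i}$, so adding that hypothesis yields $s_i$. The case $i=n$, together with (W) and (Ex), shows that $B_n$ is designated.

\textbf{Part 1, unprovability.} Take as worlds the binary tuples $(\sigma_{l+1},\dots,\sigma_n)$ with $0\le l\le n$, ordered by extension. Call $l$ the \emph{level} of the tuple. At a world of level $l$, let $s_i$ hold iff $i>l$, and let $p_{i,b}$ hold iff $i>l$ and $\sigma_i=b$. Both conditions persist under extension.

Let $i\ge1$ and $b\in\{0,1\}$, and suppose that $s_i$ fails at a world. That world has an extension of level $i-1$ with $\sigma_i=b$. There $p_{i,b}$ holds, $p_{i,1-b}\imp s_0$ holds vacuously, and $s_{i-1}$ fails. So the antecedent of $A_{i,b}$ fails wherever $s_i$ does, and $A_{i,b}$ holds everywhere.

Since $s_n$ fails at the root, so does $B_n$. The model has $2^{n+1}-1$ worlds, and Example~\ref{ex:kripke} turns it into a DL of that dimension.

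\textbf{Part 2.} Apply Example~\ref{ex:kripke} to a countermodel with at most $2^n$ worlds.

\textbf{Part 3.} We use the standard canonical model argument. Let $P$ be the poset of subsets of $\{1,\dots,n\}$. Let $e$ be an implicational non-theorem of size at most $n$, and list its subformulae as $e_1,\dots,e_n$, with repetitions if needed. Write $X\vdash f$ if \LJ{} derives $f$ from $\{e_i:i\in X\}$. Let a variable $p$ hold at $X$ iff $X\vdash p$.

By induction, a subformula $f$ holds at $X$ iff $X\vdash f$. Indeed, if $X\vdash e_i\imp e_j$, then every superset of $X$ that derives $e_i$ also derives $e_j$. If $X\nvdash e_i\imp e_j$, then $X\cup\{i\}$ derives $e_i$ but not $e_j$.

Hence $e$ fails at $\emptyset$, and so is not valid in $L_P$. The poset $P$ does not depend on $e$.\qed

\section{Proof of Theorem~\ref{th:smooth}}\label{app:smooth}

Let $V$ be convex, and take $x_m\to x_\infty$ from Lemma~\ref{lem:nil}. The union $K$ of the segments $[x_\infty,x_m]$ is a compact subset of $V$. Take $y_m\to y_\infty$ and $\varepsilon_m$ from Lemma~\ref{lem:uniform} for this $K$. Define
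\[
g(u,u',y,y')=(y\imp u)\wedge(y'\imp u'),\qquad o=(x_\infty,x_\infty,y_\infty,y_\infty).
\]
We have $g(u,u,y_\infty,y_\infty)\approx u$, and in particular $g(o)\in D$. If $u,u'\in K$ and $\|u-u'\|\le\varepsilon_m$, then $u\sqsubseteq y_m\imp u'$ and $u'\sqsubseteq y_m\imp u$. For such $u$ and $u'$, therefore,
\begin{equation}\label{eq:mask}
g(u,u',y_\infty,y_m)\approx u,\qquad g(u,u',y_m,y_\infty)\approx u' .
\end{equation}
For $k\ge0$, $b\in V$ and $\omega=(\omega_0,\dots,\omega_k)\in(V^4)^{k+1}$, put
\[
F_k^b(\omega)=g(\omega_0)\imp\dots\imp g(\omega_k)\imp b .
\]

\begin{lemma}\label{lem:factor}
Let $b\notin D$ and let $U$ be a neighbourhood of $o$ in $V^4$. There is no $C^1$ map $H\colon U^{k+1}\to\R^k$ such that $H(\omega)=H(\omega')$ implies $F_k^b(\omega)\approx F_k^b(\omega')$.
\end{lemma}

\begin{proof}
We use induction on $k$, for all $b$ and $U$ at once. Suppose that $H$ exists. Since $g(o)\imp b\approx b$ and $D$ is closed, we may shrink $U$ so that $g(\xi)\imp b\notin D$ for all $\xi\in U$. We may also take $U$ to be the intersection of $V^4$ with an open ball, so that it is convex.

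Choose $n$ with $(x_n,x_n,y_\infty,y_\infty)\in U$, and let $u(t)=(1-t)x_\infty+tx_n$. Along the segment
\[
\omega(t)=\big(o,\dots,o,(u(t),u(t),y_\infty,y_\infty)\big),\qquad0\le t\le1,
\]
we have $F_k^b(\omega(t))\approx u(t)\imp b$. At the endpoints this is equivalent to $b$ and to $x_n\imp b$. These are inequivalent by Lemma~\ref{lem:nil}(2). Hence $H(\omega(0))\ne H(\omega(1))$.

\textbf{Base Case.} For $k=0$ this is impossible, as $\R^0$ is a single point.

\textbf{Inductive Case.} By the mean value theorem, some coordinate of $H(\omega(t))$ has non-zero derivative at some $t_*\in(0,1)$. We may assume that it is the last coordinate, $H_k$. This derivative is the sum of the partial derivatives in $t$ and $t'$ of
\[
H_k\big(o,\dots,o,(u(t),u(t'),y,y')\big)
\]
at $t=t'=t_*$ and $y=y'=y_\infty$. So one of the two is non-zero. Assume that it is the one in $t'$. The other case is symmetric and uses the second half of~\eqref{eq:mask}.

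Since $H$ is $C^1$, this partial derivative is still non-zero when $y'=y_m$, for all large $m$. Put
\[
\lambda(t')=(u(t_*),u(t'),y_\infty,y_m),
\]
where $m$ is fixed so large that also $\lambda(t_*)\in U$. For $t'$ in a small open interval $J$ around $t_*$, we have $\lambda(t')\in U$ and, by~\eqref{eq:mask}, $g(\lambda(t'))\approx u(t_*)$.

Apply the implicit function theorem to a $C^1$ extension of $(\alpha,t')\mapsto H_k(\alpha,\lambda(t'))$ at $\alpha=(o,\dots,o)$ and $t'=t_*$. It gives a neighbourhood $U'\subseteq U$ of $o$ in $V^4$ and a $C^1$ map $\psi\colon(U')^k\to J$ such that $H_k(\alpha,\lambda(\psi(\alpha)))$ is constant. Put
\[
H'(\alpha)=(H_1,\dots,H_{k-1})\big(\alpha,\lambda(\psi(\alpha))\big),\qquad b'=u(t_*)\imp b .
\]
Then $H'$ is $C^1$, and $b'\notin D$ by the choice of $U$. Moreover,
\[
F_k^b\big(\alpha,\lambda(\psi(\alpha))\big)\approx F_{k-1}^{b'}(\alpha).
\]
If $H'(\alpha)=H'(\alpha')$, then all $k$ coordinates of $H$ agree at the corresponding points. Hence $F_{k-1}^{b'}(\alpha)\approx F_{k-1}^{b'}(\alpha')$. This contradicts the induction hypothesis.
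\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:smooth}]
If $\wedge$ and $\imp$ were both $C^1$, then $H=F_d^\bot$ would be a $C^1$ map $(V^4)^{d+1}\to\R^d$. Equal values are equivalent, so this contradicts Lemma~\ref{lem:factor} with $k=d$ and $b=\bot$.
\end{proof}

\end{document}
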